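\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\iprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A purification transition for the randomly driven photon box on the full Fock space}
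\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether the quantum filter of a photon box learns the state of the field when the Fock space is not truncated. The box has $d$ lossless modes. They are displaced by Gaussian pulses of known amplitude and variance $\sigma^2$, and probed by perfectly detected atoms with known random Ramsey phases. No phase shift per photon is a multiple of $\pi$. For small $\sigma$, initial states with finite photon-number moments purify exponentially fast. A single mode purifies for every $\sigma$. However, if its phase shift is Diophantine and $\sigma$ is large, the mean impurity of such mixed states lies between $k^{-C/\sigma^2}$ and $k^{-c/\sigma^2}$ after $k$ atoms, up to constant factors. For $d\ge2$ and large $\sigma$, every mixed state almost surely fails to purify, although there is no dark subspace. In both large-$\sigma$ regimes the conditional state escapes to infinity almost surely. A finite-dimensional truncation cannot exhibit these changes of behavior.
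\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper we determine how fast repeated measurements purify the state of a driven quantum cavity. The state evolves as a Markov process on an infinite-dimensional Fock space (Equation~\eqref{eqn:markov}), and we prove that its long-time behavior changes qualitatively with the strength of the drive (Theorem~\ref{the:main}).

The physical system is the photon box, in which atoms perform Quantum Non-Demolition (QND) measurements of a trapped field and coherent pulses displace that field~\cite{Guerlin,Sayrin}. Its feedback loop consists of a quantum filter and a controller~\cite{Dotsenko,Amini}, both designed on a truncated Hilbert space. Somaraju, Mirrahimi and Rouchon~\cite{SMR} removed the truncation from the controller and obtained approximate stabilization of photon-number states. They were motivated by simulated trajectories that leak to high photon numbers~\cite{SMR2}. They left the filter aside, and filter convergence is among the open problems discussed in~\cite{Rouchon}. Does the filter still learn the state when the pulses are free to spread it over the whole Fock space?

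For perfect measurements in finite dimension the theory is complete. Trajectories purify unless there is a dark subspace, on which the measurements reveal nothing~\cite{MK}, and purification is then exponentially fast~\cite{BFPP,BAGG}. The criterion depends only on the support of the law of the Kraus operators. It therefore gives the same answer for all variances of Gaussian pulses. In infinite dimension, purification is known for the one-atom maser~\cite{BBP}. Girotti and Vitale~\cite{GV} showed that it can fail without dark subspaces, using weighted shifts that carry the state deterministically into a region where the outcome probabilities become constant. Transitions between purifying and mixed phases have been studied extensively in physics, mostly in a limit of many degrees of freedom~\cite{GH,FHH,Patel}. Related inference problems for a classical particle have been mapped to directed polymers~\cite{JM,KL}.

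We find such a transition with only one or two modes, directly under the Born rule. We take Gaussian pulses of variance $\sigma^2$ and random Ramsey phases. For initial states with finite moments, weak pulses give exponential purification. Strong pulses give a power law with exponent of order $\sigma^{-2}$ for one mode with a Diophantine phase shift, and no purification for two or more modes. The reason is that a field spread diffusively over phase space yields information at a rate of order $(\sigma^2k)^{-d}$, which is summable exactly when $d\ge2$. This is P\'olya's dichotomy in dimension $2d$, which also underlies the logarithmic weights of the Lyapunov function in~\cite{SMR}. The work lies in showing that weak pulses keep the conditional state localized, and that under strong pulses the measurements cannot relocalize it.

Several tools are borrowed. The determinant that serves as our Lyapunov function is from~\cite{BFPP}. Second moments, overlaps and finite-size criteria are classical for directed polymers~\cite{Bolthausen,CSY,CV}. Lemma~\ref{lem:gain} uses continuous-variable forms of the weight enumerator identities and inequalities of quantum coding theory~\cite{SL,Rains}.

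\subsection{Outline}
Section~\ref{sec:defs} describes the model and collects phase-space formulas. Section~\ref{sec:main} states and proves the results on purification (Theorem~\ref{the:main}) and on leakage (Theorem~\ref{the:leak}). The last section lists what remains open.

\section{Definitions and System Description}\label{sec:defs}

\subsection{Notation}
Let $\cH$ be the Fock space of $d\ge1$ modes, with annihilation operators $a_j$, number operators $N_j=a_j^\dagger a_j$ and $N=\sum_jN_j$. Fock states are written $\ket\mu,\ket\nu$, and $|\mu|$ is the total photon number. For $z\in\bbC^d$, set $D_z=\exp(z\cdot a^\dagger-\bar z\cdot a)$ and $\ket z=D_z\ket0$. On any space $\bbC^n$, $dz$ denotes Lebesgue measure divided by $\pi^n$.

A \emph{state} is a density operator. It is \emph{mixed} if its rank is at least two, and \emph{regular} if $\Tr(\rho N^p)<\infty$ for all $p$. Thermal states and finite mixtures of Fock or coherent states are regular. The letter $\Pi$ always denotes an orthogonal projection of rank two, and $\det(\Pi X\Pi)$ is computed on its range. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

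Fix phase shifts $\phi=(\phi_1,\dots,\phi_d)$, and set $\Phi=\sum_j\phi_jN_j$ and $U=e^{i\Phi}$. Then $UD_zU^\dagger=D_{e^{i\phi}z}$, with products taken mode by mode. Positive constants $c,C$ depend only on $d$ and $\phi$ and may change from line to line. Any further dependence is shown by a subscript.

\subsection{Discrete-time Markov process}
At step $k$ we apply a pulse $D_{\alpha_k}$ and send an atom with Ramsey phase $\theta_k$. With $M_g=\cos(\theta_k+\Phi)$ and $M_e=\sin(\theta_k+\Phi)$, the state becomes
\begin{equation}\label{eqn:markov}
\rho_k=\frac{M_sD_{\alpha_k}\rho_{k-1}D_{\alpha_k}^\dagger M_s}{P_s}
\quad\text{with probability }P_s=\Tr(M_s^2D_{\alpha_k}\rho_{k-1}D_{\alpha_k}^\dagger),
\end{equation}
where $s\in\{g,e\}$ is the outcome. For $d=1$ these are the operators of~\cite{SMR}, where $\theta$ is fixed and $\alpha_k$ is a real feedback signal. Here the inputs are independent and known to the observer:
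\begin{itemize}
\item each component of $\alpha_k$ is a centered circular complex Gaussian variable of variance $\sigma^2$;
\item $\theta_k$ is uniform on $[0,2\pi)$. (The Ramsey phase is also varied from atom to atom in the experiment~\cite{Guerlin}.)
\end{itemize}
The \emph{record} is the sequence of inputs and outcomes. We denote its filtration by $\cF_k$ and its law by $\bbP_\rho$ when $\rho_0=\rho$, with expectation $\bbE_\rho$. Equation~\eqref{eqn:markov} is also the quantum filter: an observer who guesses $\rho_0$ updates the guess by the same formula, using the observed record.

Let $\bbQ$ be the law of a record whose outcomes are independent fair coin tosses. An expectation $\bbE$ without subscript refers to $\bbQ$, or to auxiliary random variables. Put $\vartheta_k=\theta_k$ after outcome $g$ and $\vartheta_k=\theta_k-\pi/2$ after outcome $e$. Under $\bbQ$ the $\vartheta_k$ are independent and uniform modulo $2\pi$. Define
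\begin{equation}\label{eqn:L}
L_k=\tfrac1{\sqrt2}\big(e^{i\vartheta_k}U+e^{-i\vartheta_k}U^\dagger\big)D_{\alpha_k},\qquad
K_k=L_k\cdots L_1,\qquad W_k=K_k^\dagger K_k .
\end{equation}
Then $W_k$ is a $\bbQ$-martingale with mean $\bbI$, and $0\le W_k\le2^k$. Since $\Phi$ has countably many eigenvalues, $K_k$ is almost surely injective. Moreover
\[
Z_k=\Tr(\rho W_k)=\frac{d\bbP_\rho}{d\bbQ}\Big|_{\cF_k},\qquad \rho_k=\frac{K_k\rho K_k^\dagger}{Z_k}.
\]
Ratios $\Tr(XW_k)/Z_k$ are $\bbP_\rho$-martingales, and so is $\rho^{1/2}W_k\rho^{1/2}/Z_k$. The latter has the same non-zero spectrum as $\rho_k$. Hence $\Tr\rho_k^2$ is a submartingale and converges almost surely. We say that $\rho$ \emph{purifies} if the limit is almost surely $1$. The \emph{mean impurity} is
\[
I_k(\rho)=\bbE_\rho[1-\Tr\rho_k^2].
\]

\subsection{Some useful formulas}
The Husimi function of a bounded operator $X$ is $q_X(z)=\bra zX\ket z$. It determines $X$. For $X$ of trace class set
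\[
\chi_X(z)=\Tr(XD_z),\qquad A_X=|\chi_X|^2,\qquad B_X(z)=\Tr(XD_zXD_z^\dagger).
\]
We use the Fourier transform $\hat f(u)=\int f(z)e^{2i\,\mathrm{Im}(\bar u\cdot z)}dz$. The Gaussian $G(z)=e^{-|z|^2}$ satisfies $\hat G=G$, and the transform of $|z|^2G$ is $(d-|u|^2)G$.

The Plancherel formula $\Tr(X^\dagger Y)=\int\overline{\chi_X}\chi_Y\,dz$ (see~\cite[Ch.~1]{Folland}) has the following consequences. First,
\begin{equation}\label{eqn:off}
\int|\bra wX\ket{w+u}|^2dw=(G*A_X)(u).
\end{equation}
Indeed, up to a phase, $w\mapsto\bra wX\ket{w+u}$ is the Fourier transform of $\chi_X(z)\iprod{z|u}$. Second, for self-adjoint $X$,
\begin{equation}\label{eqn:mac}
B_X=\hat A_X,\qquad |\hat q_X|^2=GA_X,\qquad \int q_X(w)q_X(w+u)\,dw=(G*B_X)(u).
\end{equation}
We define the \emph{overlap} of $X\ge0$ by
\begin{equation}\label{eqn:overlap}
\Omega(X)=\int q_X^2\,dz=\int GA_X\,dz=\int GB_X\,dz .
\end{equation}
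It is increasing in $X$.

\section{Main Results}\label{sec:main}

Assumption A1 below is in force throughout. Assumption A2 is used only where stated.
\begin{enumerate}
\item[A1] $\sin\phi_j\neq0$ for $j=1,\dots,d$.
\item[A2] $d=1$, and there are $\kappa>0$ and $b\ge1$ such that $|\sin(n\phi)|\ge\kappa n^{-b}$ for all integers $n\ge1$.
\end{enumerate}
Assumption A2 holds for almost every $\phi$. It is a quantitative form of the irrationality assumption made in~\cite{SMR}.

\begin{theorem}\label{the:main}
Suppose A1 holds. There are $0<\sigma_-<\sigma_+<\infty$, depending only on $d$ and $\phi$, with the following properties.
\begin{enumerate}
\item[(i)] If $0<\sigma\le\sigma_-$, every regular state satisfies $I_k(\rho)\le C_{\sigma,\rho}e^{-c_\sigma k}$.
\item[(ii)] If $d=1$, every state purifies, for every $\sigma>0$. If moreover A2 holds and $\sigma\ge\sigma_+$, every regular mixed state satisfies
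\[
c_\rho\,k^{-C/\sigma^2}\le I_k(\rho)\le C_{\sigma,\rho}\,k^{-c/\sigma^2},\qquad k\ge1 .
\]
\item[(iii)] If $d\ge2$ and $\sigma\ge\sigma_+$, every mixed state satisfies $\lim_k\Tr\rho_k^2<1$ almost surely. If the true initial state is pure and the filter starts from any other pure state, their trace distance almost surely stays bounded away from zero. For every state $\rho$, the law of the whole infinite record satisfies $\|\bbP_\rho-\bbQ\|_{TV}\le C\sigma^{-d}$.
\end{enumerate}
\end{theorem}

In case (iii), even an infinite record can hardly distinguish any two initial states when $\sigma$ is large. Yet there is no dark subspace of dimension two or more, by Lemma~\ref{lem:gain} below.

\begin{theorem}\label{the:leak}
Suppose A1 holds, either $d\ge2$ or A2 holds, and $\sigma\ge\sigma_+$. Let $\ket\nu$ be a Fock state and $F_k=\bra\nu\rho_k\ket\nu$. For every initial state $\rho$ and every $\epsilon>0$,
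\[
\sum_kF_k^2<\infty\quad\bbP_\rho\text{-almost surely},\qquad
\bbP_\rho\Big(\sup_{k\ge1}F_k\ge\epsilon\Big)\le\frac{C_\nu}{\epsilon\,\sigma^d}.
\]
In particular, $\rho_k\to0$ almost surely in the weak operator topology.
\end{theorem}

\subsection{Overview of Proof}
The Lyapunov function is the square root of the determinant of a rank-two conditional state. Over two steps its mean decreases by at least a multiple of the overlap $\Omega(\rho_k)$ (Lemma~\ref{lem:gain}). For one mode the overlap is at least of the order of the inverse energy. The energy grows linearly on average, and this gives purification with a power-law bound (Lemma~\ref{lem:one}).

For weak pulses, a finite-size criterion shows that $Z_k$ grows exponentially under $\bbP_\rho$ (Lemma~\ref{lem:weak}). The growth of $Z_k$ is controlled by the sum of the overlaps, so purification is exponential.

For strong pulses we estimate $\bbE[W_k\otimes W_k]$. Its expansion consists of stretches of classical diffusion, separated by exchanges of the two tensor factors. A stretch of length $n$ costs a factor $(\sigma^2n)^{-d}$ (Lemma~\ref{lem:block}), which suffices for $d\ge2$. For $d=1$ the sum over $n$ diverges. The irrational rotation then supplies an additional penalty for a long stretch that follows a short one. In both cases the second moment of $Z_k$ has relative increments $O((\sigma^2k)^{-d})$ (Lemma~\ref{lem:renewal}). An induction over dyadic time intervals turns this into a lower bound on the Lyapunov function (Lemma~\ref{lem:lower}).

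\subsection{Properties of the Lyapunov function}
Define
\[
f_k(\Pi)=\bbE\sqrt{\det(\Pi W_k\Pi)} .
\]
Bounding the geometric mean of the eigenvalues by their arithmetic mean gives $f_k\le1$. Start the process from $\rho=\Pi/2$, let $\Pi_k$ be the projection onto the range of $K_k\Pi$, and set
\[
\Delta_k=\sqrt{\det(\Pi W_k\Pi)}\,/Z_k\in(0,1].
\]
Since determinants are multiplicative,
\begin{equation}\label{eqn:super}
\bbE_{\Pi/2}[\Delta_{k+l}\,|\,\cF_k]=\Delta_kf_l(\Pi_k),\qquad \bbE_{\Pi/2}[\Delta_k]=f_k(\Pi).
\end{equation}
Thus $\Delta_k$ is a supermartingale and $f_k(\Pi)$ is non-increasing in $k$.

\begin{lemma}\label{lem:reduce}
Let $\Pi_{\mu\nu}$ project onto the span of $\ket\mu$ and $\ket\nu$. For any state $\rho$,
\begin{equation}\label{eqn:up}
I_k(\rho)\le\sum_{\mu\ne\nu}\sqrt{\bra\mu\rho\ket\mu\bra\nu\rho\ket\nu}\;f_k(\Pi_{\mu\nu}).
\end{equation}
If $f_k(\Pi_{\mu\nu})\to0$ for all $\mu\neq\nu$, every state purifies. If $\Pi$ projects onto two eigenvectors of $\rho$ with eigenvalues $p,p'$, then
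\begin{equation}\label{eqn:down}
Z_k^2(1-\Tr\rho_k^2)\ge2pp'\det(\Pi W_k\Pi),\qquad I_k(\rho)\ge2pp'f_k(\Pi)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $P_-$ project onto the antisymmetric subspace of $\cH\otimes\cH$. With $X=\rho^{1/2}$,
\begin{equation}\label{eqn:wedge}
Z_k\sqrt{1-\Tr\rho_k^2}=\sqrt2\,\|(K_k\otimes K_k)P_-(X\otimes X)\|_2 .
\end{equation}
The $\bbQ$-mean of the left side is $\bbE_\rho\sqrt{1-\Tr\rho_k^2}$, which lies between $I_k$ and $\sqrt{I_k}$. Expanding $P_-$ in the Fock basis and using the triangle inequality gives~\eqref{eqn:up}. Expanding it in an eigenbasis of $\rho$ and keeping one term gives~\eqref{eqn:down}.

Finally, $\bbE\|K_kX\|_2^2=\|X\|_2^2$. Hence the mean of the right side of~\eqref{eqn:wedge} is Lipschitz in $X$ on the Hilbert--Schmidt unit ball, uniformly in $k$. The second claim follows by truncating $X$ on the left to finitely many Fock states.
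\end{proof}

Let $\zeta\in\bbC^d$ have independent circular Gaussian components of variances $v_j=4\sigma^2\sin^2\phi_j$.

\begin{lemma}\label{lem:bias}
Every state $\rho$ satisfies
\begin{equation}\label{eqn:bias}
\bbE\sqrt{\Tr(\rho W_2)}\le1-c\,\bbE A_\rho(\zeta),\qquad
\bbE\big[\Tr(\rho W_2)^2\big]\le1+C_\sigma\Omega(\rho).
\end{equation}
\end{lemma}
\begin{proof}
View $W_2$ as a trigonometric polynomial in $\vartheta_1,\vartheta_2$. The coefficient of $e^{2i(\vartheta_1-\vartheta_2)}$ is
\begin{equation}\label{eqn:coef}
\tfrac14D_{\alpha_1}^\dagger UD_{\alpha_2}^\dagger U^{-2}D_{\alpha_2}UD_{\alpha_1}
=\tfrac14(\text{phase})\,D_\zeta,\qquad\zeta=-2i\sin(\phi)\alpha_2 .
\end{equation}
The variable $w=\Tr(\rho W_2)\in[0,4]$ has mean one. So, by Bessel's inequality,
\[
1-\bbE\sqrt w=\tfrac12\bbE(\sqrt w-1)^2\ge\tfrac1{18}\bbE(w-1)^2\ge\tfrac1{288}\bbE A_\rho(\zeta).
\]

For the second bound, expand $W_2-\bbI$ using~\eqref{eqn:L}. It is a sum of a fixed number of bounded multiples of operators $U^lD_\xi$. Each $\xi$ is a linear combination of $\alpha_1$ and $\alpha_2$, and it is non-degenerate in every mode because $e^{2i\phi_j}\ne1$. The density of $\xi$ is therefore at most $C_\sigma\,G*g$ for a sufficiently wide Gaussian density $g$. By~\eqref{eqn:off} and the Cauchy--Schwarz inequality,
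\[
(G*A_{\rho U^l})(u)\le\int q_\rho(w)\,q_\rho\big(e^{il\phi}(w+u)\big)\,dw\le\Omega(\rho).
\]
Hence $\bbE(w-1)^2\le C_\sigma\Omega(\rho)$.
\end{proof}

\begin{lemma}\label{lem:gain}
If the state $\rho$ is supported in the range of $\Pi$, then
\begin{equation}\label{eqn:gain}
f_2(\Pi)\le1-c_\sigma\Omega(\rho).
\end{equation}
If $d=1$, then also
\begin{equation}\label{eqn:gain1}
f_2(\Pi)\le1-\frac{\gamma_\sigma}{1+\sigma^2+\Tr(\rho N)},
\end{equation}
where $\gamma_\sigma>0$ for all $\sigma>0$, and $\gamma_\sigma\ge c$ when $4\sigma^2\sin^2\phi\ge1$.
\end{lemma}
\begin{proof}
Let $w$ be a $2\times2$ matrix with eigenvalues $\lambda_1,\lambda_2\in[0,4]$ and traceless part $w^\circ$. Then
\begin{equation}\label{eqn:amgm}
\tfrac12\Tr w-\sqrt{\det w}=\frac{(\lambda_1-\lambda_2)^2}{2(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2}\ge\tfrac1{16}\|w^\circ\|_2^2 .
\end{equation}
Apply this to $w=\Pi W_2\Pi$ and use~\eqref{eqn:coef} and Bessel's inequality. We get
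\begin{equation}\label{eqn:J}
1-f_2(\Pi)\ge\tfrac1{256}\bbE J(\zeta),\qquad
J(z)=\|(\Pi D_z\Pi)^\circ\|_2^2=B_\Pi(z)-\tfrac12A_\Pi(z)\ge0 .
\end{equation}
By~\eqref{eqn:overlap}, $\int GJ\,dz=\Omega(\Pi)/2$. By~\eqref{eqn:mac},
\[
\int|z|^2GJ\,dz\le\int|z|^2GB_\Pi\,dz=\int(d-|z|^2)GA_\Pi\,dz\le d\,\Omega(\Pi).
\]
Markov's inequality now gives $\int_{|z|^2\le4d}GJ\,dz\ge\Omega(\Pi)/4\ge\Omega(\rho)/4$. The density of $\zeta$ is bounded below on this ball, which proves~\eqref{eqn:gain}.

Let $d=1$ and $E=\Tr(\rho N)$. Write $D_z=e^{ix_z}$. Since $x_z^2\le|z|^2(4N+2)$, we have $\mathrm{Re}\,\chi_\rho(z)\ge1-|z|^2(2E+1)$. Integrating over $|z|^2\le(4E+2+v)^{-1}$ gives
\begin{equation}\label{eqn:energy}
\int e^{-v|z|^2}A_\rho\,dz\ge\frac c{1+v+E},\qquad v>0 .
\end{equation}
The choice $v=1$, with~\eqref{eqn:gain}, yields~\eqref{eqn:gain1} for some $\gamma_\sigma>0$.

Now let $v=4\sigma^2\sin^2\phi\ge1$. Then the density of $\zeta$ is the convolution of $G$ with a probability measure. Equations~\eqref{eqn:off} and~\eqref{eqn:mac} and the inequality $|\bra w\Pi\ket{w'}|^2\le q_\Pi(w)q_\Pi(w')$ show that $G*A_\Pi\le G*B_\Pi$. Therefore
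\[
\bbE J(\zeta)\ge\tfrac12\bbE B_\Pi(\zeta)\ge\tfrac12\bbE B_\rho(\zeta)=\tfrac12\int e^{-v|z|^2}A_\rho\,dz .
\]
With~\eqref{eqn:J} and~\eqref{eqn:energy}, this gives $\gamma_\sigma\ge c$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $d=1$ and $p=\gamma_\sigma/(\gamma_\sigma+4\sigma^2)$. Then
\[
f_k(\Pi)\le C_\sigma\big(1+\Tr(\Pi N)\big)k^{-p}.
\]
\end{lemma}
\begin{proof}
Assume $\Tr(\Pi N)<\infty$, start from $\Pi/2$, and consider even times $k$. Set
\[
E_k=1+\sigma^2(k+1)+\Tr(\rho_kN),\qquad H_k=\sum_{l<k,\ l\text{ even}}E_l^{-1}.
\]
A measurement preserves the mean photon number on average, and a pulse adds $\sigma^2$ to it on average. Hence $\bbE_{\Pi/2}[E_{k+2}|\cF_k]=E_k+4\sigma^2$, and $E_ke^{-4\sigma^2H_k}$ is a supermartingale. It follows that $\bbE_{\Pi/2}[e^{-4\sigma^2H_k}]\le E_0/(\sigma^2k)$.

By~\eqref{eqn:super} and~\eqref{eqn:gain1}, $\Delta_ke^{\gamma_\sigma H_k}$ is also a supermartingale. Since
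\[
\Delta_k\le\Delta_k^{1-p}=\big(\Delta_ke^{\gamma_\sigma H_k}\big)^{1-p}\big(e^{-4\sigma^2H_k}\big)^p,
\]
H\"older's inequality gives $f_k(\Pi)\le(E_0/(\sigma^2k))^p$. Odd times follow by monotonicity.
\end{proof}

\subsection{Weak pulses}
Define $\|\psi\|_*=\int|\iprod{z|\psi}|\,dz$. The formula $\psi=\int\iprod{z|\psi}\ket z\,dz$ shows that $\|\psi\|\le\|\psi\|_*$. Coherent states have $\|\cdot\|_*$-norm $2^d$. The Cauchy--Schwarz inequality with weight $(1+|z|^2)^{d+1}$ gives $\|\ket\mu\|_*\le C(1+|\mu|)^d$.

\begin{lemma}\label{lem:weak}
There is $\sigma_->0$ such that $\bbE\|K_k\psi\|\le Ce^{-ck}\|\psi\|_*$ for all $0<\sigma\le\sigma_-$ and all $\psi$.
\end{lemma}
\begin{proof}
It suffices to find an integer $n$ such that, for all small $\sigma$,
\begin{equation}\label{eqn:finite}
\sup_z\bbE\big\|K_n\ket z\big\|_*\le\tfrac12 .
\end{equation}
Indeed, expanding $\psi$ in coherent states then gives $\bbE\|K_n\psi\|_*\le\frac12\|\psi\|_*$. This can be iterated, and $\bbE\|K_k\psi\|$ is non-increasing in $k$.

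Fix an even $n$ and start the process from $\rho=\ket z\bra z$. Averaged over the record, a measurement applies $U$ or $U^\dagger$ with equal probabilities. So $\bbE_\rho[q_{\rho_k}]$ is the density of $e^{is_k\phi}z+\xi$, where $s_k$ is a simple random walk and $\xi$ is Gaussian with variance $1+k\sigma^2$ in each mode.

Let $\Gamma$ be the union of the balls of radius $1/\sigma$ centered at $e^{is\phi}z$, for integers $|s|\le n^{2/3}$. Let $\mathcal B$ be the event that $\int_\Gamma q_{\rho_k}<1/2$ for some $k<n$. The inequalities of Hoeffding and Markov give
\[
\bbP_\rho(\mathcal B)\le2n\big(2e^{-n^{1/3}/2}+d\sigma^2(1+n\sigma^2)\big).
\]
Outside $\mathcal B$, for $k<n$, Equation~\eqref{eqn:mac} gives
\[
\bbE A_{\rho_k}(\zeta)\ge\bbE[G(\zeta)A_{\rho_k}(\zeta)]
=\iint q_{\rho_k}(w)q_{\rho_k}(w')e^{-\sum_jv_j|w_j-w_j'|^2}dw\,dw'\ge cn^{-2/3},
\]
where the means are over $\zeta$ only. For the last step, partition $\Gamma$ into at most $2n^{2/3}+1$ sets of diameter at most $2/\sigma$. The exponential is at least $e^{-16}$ when $w$ and $w'$ lie in the same set, and the Cauchy--Schwarz inequality applies to the masses of these sets.

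By the first bound in~\eqref{eqn:bias},
\[
Z_k^{-1/2}\exp\Big(c\sum_{l<k,\ l\text{ even}}\bbE A_{\rho_l}(\zeta)\Big)
\]
is a $\bbP_\rho$-supermartingale along even times. Since $\bbE_\rho[Z_n^{-1}]=1$, we obtain
\begin{equation}\label{eqn:frac}
\bbE\big\|K_n\ket z\big\|=\bbE_\rho[Z_n^{-1/2}]\le e^{-cn^{1/3}}+\bbP_\rho(\mathcal B)^{1/2}.
\end{equation}

The vector $K_n\ket z$ is a sum of $2^n$ coherent states with coefficients of modulus $2^{-n/2}$. Each is centered within distance $R=\sum_{k\le n}|\alpha_k|$ of a point $e^{is\phi}z$ with $|s|\le n$. The balls of radius $n$ around these points have total volume at most $Cn^{2d+1}$. On $\{R\le1\}$, the Cauchy--Schwarz inequality on their union gives
\[
\big\|K_n\ket z\big\|_*\le Cn^{d+1/2}\big\|K_n\ket z\big\|+2^{n/2}\int_{|w|>n-1}e^{-|w|^2/2}dw .
\]
On $\{R>1\}$ the left side is at most $2^{n/2+d}$, and $\bbQ(R>1)\to0$ as $\sigma\to0$. All these bounds are uniform in $z$. Together with~\eqref{eqn:frac}, they prove~\eqref{eqn:finite} if we first take $n$ large and then $\sigma$ small.
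\end{proof}

\begin{lemma}\label{lem:exp}
If $0<\sigma\le\sigma_-$, then $f_k(\Pi_{\mu\nu})\le C_\sigma(1+|\mu|+|\nu|)^de^{-c_\sigma k}$.
\end{lemma}
\begin{proof}
Start from $\rho=\Pi_{\mu\nu}/2$ and set $H_k=\sum_{l<k,\ l\text{ even}}\Omega(\rho_l)$. Let $c_\sigma$ and $C_\sigma$ be as in~\eqref{eqn:gain} and~\eqref{eqn:bias}. Then $\Delta_ke^{c_\sigma H_k}$ and $Z_ke^{-C_\sigma H_k}$ are $\bbP_\rho$-supermartingales along even times. Choose $p,p'>0$ with $pc_\sigma=p'C_\sigma$ and $p+3p'=1$. Then
\[
\Delta_k\le\Delta_k^p=\big(\Delta_ke^{c_\sigma H_k}\big)^p\big(Z_ke^{-C_\sigma H_k}\big)^{p'}\big(Z_k^{-1/2}\big)^{2p'} .
\]
H\"older's inequality gives $f_k(\Pi_{\mu\nu})\le(\bbE\sqrt{Z_k})^{2p'}$. Since $\sqrt{Z_k}\le\|K_k\ket\mu\|+\|K_k\ket\nu\|$, Lemma~\ref{lem:weak} concludes the proof.
\end{proof}

\subsection{Strong pulses}
In this subsection we assume that $d\ge2$ or that A2 holds. For a unit vector $\psi$ set
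\[
y_k=y_k(\psi)=\bbE\|K_k\psi\|^4 .
\]
This is the second moment of a martingale, so it is non-decreasing, with $y_0=1$.

We work on $\cH\otimes\cH$. Let $S$ be the operator that exchanges the two factors, and let $V=U\otimes U^\dagger$. We label the coherent state $\ket{x'}\otimes\ket{x''}$ by $x=(x_1,\dots,x_d)$, where
\[
x_j=(x_j^+,x_j^-)=\tfrac1{\sqrt2}\big(x_j'+x_j'',\ i(x_j'-x_j'')\big)\in\bbC^2 .
\]
In these coordinates $S$ changes the sign of $x^-$, and $V$ acts on $x_j$ as a real rotation through the angle $\phi_j$.

Given real positive semidefinite $2\times2$ matrices $\Sigma=(\Sigma_1,\dots,\Sigma_d)$, let $\cN_\Sigma X=\bbE[D_\xi^\dagger XD_\xi]$. Here the $\xi_j\in\bbC^2$ are independent circular Gaussian vectors with covariances $\Sigma_j$. The map $\cN_\Sigma$ convolves Husimi functions with the law of $\xi$, and $\cN_\Sigma\cN_{\Sigma'}=\cN_{\Sigma+\Sigma'}$. Comparing Husimi functions shows that, when all covariances equal the identity matrix $I$,
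\begin{equation}\label{eqn:toeplitz}
\cN_IX=\int q_X(x)\ket x\bra x\,dx,\qquad\text{and hence}\qquad\|\cN_IX\|\le\sup|q_X| .
\end{equation}

Let $\cG=\cN_\Sigma$ with $\Sigma_j=\diag(\sigma^2,0)$ for all $j$. The average over a pulse $D_\alpha\otimes D_\alpha$ is $\cG^2$. Averaging~\eqref{eqn:L} over $\vartheta$ gives
\[
\bbE\big[(L_1\otimes L_1)^\dagger X(L_1\otimes L_1)\big]=\cG^2\cM X,
\]
where $\cM$ is a positive map. On operators that commute with $U\otimes U$,
\[
\cM X=\tfrac12X+\tfrac14(V+V^\dagger)X(V+V^\dagger).
\]
All the maps below preserve this class of operators, and we work within it. Define
\[
\cS X=XS,\qquad \cD X=\tfrac14\sum_{\varepsilon=\pm1}\cG\big(V^{-\varepsilon}(\cG X)V^{\varepsilon}\big),\qquad \cP=\tfrac12\cG^2+\cD .
\]
Since $VS=SV^\dagger$ and $\cS$ commutes with $\cG$,
\begin{equation}\label{eqn:T}
\cT\triangleq\cG\cM\cG=\cP+\cS\cD\cS .
\end{equation}
In particular $\cT$ commutes with $\cS$. Also $\cP\bbI=\bbI$.

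Set $\omega(X)=\iprod{\psi\otimes\psi|\cG X|\psi\otimes\psi}$. Then $\omega(\cS X)=\omega(X)$ and $y_k=\omega(\cT^k\bbI)$. Positivity of $\cT$ gives
\begin{equation}\label{eqn:positive}
|\omega(\cT^kX)|\le\|X\|\,y_k .
\end{equation}
We shall estimate
\[
R_r(Y)=\omega(\cT^{r-1}\cD Y),\qquad r\ge1 .
\]
Since $\cT\bbI-\bbI=\cS\cD S$, these quantities include the increments of the second moment:
\begin{equation}\label{eqn:incr}
y_k-y_{k-1}=R_k(S).
\end{equation}

We next describe a stretch of diffusion. Let $\varepsilon_1=\pm1$ with equal probabilities. Let $\varepsilon_2,\dots,\varepsilon_n$ be independent of it and of each other, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Then
\begin{equation}\label{eqn:stretch}
\cP^{n-1}\cD=\tfrac12\bbE[\cE],
\end{equation}
where $\cE$ is the composition of the maps $X\mapsto\cG(V^{-\varepsilon_l}(\cG X)V^{\varepsilon_l})$ for $l=1,\dots,n$. Let $m\ge1$ be the number of non-zero $\varepsilon_l$, and let $s=\sum_l\varepsilon_l$.

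Moving the rotations past the Gaussian averages gives $\cE X=V^{-s}(\cN_\Sigma X)V^s$. In mode $j$,
\[
\Sigma_j=\sigma^2\sum_{l=1}^n\big(e_{l-1}e_{l-1}^T+e_le_l^T\big),
\]
where the $e_l$ are real unit vectors and the angle between $e_{l-1}$ and $e_l$ is $\pm\varepsilon_l\phi_j$. Each bracket with $\varepsilon_l\ne0$ has eigenvalues $1\pm|\cos\phi_j|$. Therefore
\begin{equation}\label{eqn:Sigma}
\lambda m\,I\le\Sigma_j\le2\sigma^2n\,I,\qquad\lambda=\sigma^2\min_j(1-|\cos\phi_j|).
\end{equation}
From now on $\sigma$ is large enough that $\lambda\ge1$.

For $T\in[2,\infty]$, we call $Y$ \emph{$T$-localized} if it commutes with $U\otimes U$ and
\[
|q_Y(x)|\le\exp\big(-|x^+|^2/T-|x^-|^2/2\big).
\]
The operator $S$ is $\infty$-localized, because $q_S(x)=e^{-2|x^-|^2}$.

\begin{lemma}\label{lem:block}
Let $Y$ be $T$-localized. Define
\[
\beta=\Big(\frac2{\lambda m}\Big)^d\min\Big(1,\frac T{\lambda m}\Big),\qquad
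T'=\begin{cases}\min\Big(T+2\sigma^2n,\ \dfrac{4\sigma^2n}{\sin^2(s\phi)}\Big),&d=1,\\ T+2\sigma^2n,&d\ge2.\end{cases}
\]
Then $\|\cE Y\|\le\beta$, and $\beta^{-1}\cS\cE Y$ is $T'$-localized.
\end{lemma}
\begin{proof}
We take $T<\infty$. The case $T=\infty$ follows by monotone convergence in the Gaussian integrals.

Write $\cE Y=\cN_IY'$ with $Y'=V^{-s}(\cN_{\Sigma-I}Y)V^s$. Gaussian convolution gives
\[
|q_{Y'}(x)|\le\prod_j\frac{2T}{\det\Lambda_j}\,e^{-x_j^\dagger\Lambda_j^{-1}x_j},\qquad
\Lambda_j=O_j\big(\diag(T-1,1)+\Sigma_j\big)O_j^T,
\]
where $O_j$ is a rotation through $\pm s\phi_j$. By~\eqref{eqn:Sigma}, $\det\Lambda_j\ge\lambda m\max(T,\lambda m)$. So the product of the prefactors is at most $\beta$, and~\eqref{eqn:toeplitz} gives $\|\cE Y\|\le\beta$.

Equation~\eqref{eqn:toeplitz} also gives $q_{\cS\cE Y}(w)=\int q_{Y'}(x)\iprod{w|x}\bra xS\ket w\,dx$, and
\[
|\iprod{w|x}\bra xS\ket w|=e^{-|w^-|^2}\,e^{-|w^+-x^+|^2-|x^-|^2}.
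\]
The last factor is the unit Gaussian centered at $(w^+,0)$. Hence
\[
|q_{\cS\cE Y}(w)|\le e^{-|w^-|^2}\prod_j\frac{2T}{\det(\Lambda_j+I)}
\exp\Big(-|w_j^+|^2\big[(\Lambda_j+I)^{-1}\big]_{11}\Big).
\]
The prefactor is again at most $\beta$. Finally $\Lambda_j+I\le O_j\diag(T+2\sigma^2n,\,2+2\sigma^2n)O_j^T$, so that
\[
\big[(\Lambda_j+I)^{-1}\big]_{11}\ge\frac{\cos^2(s\phi_j)}{T+2\sigma^2n}+\frac{\sin^2(s\phi_j)}{2+2\sigma^2n}\ge\frac1{T'} .\qedhere
\]
\end{proof}

Set $a=1/(4b)$ under A2, and $a=0$ if $d\ge2$. Define
\[
h_r(T)=r^{-d}\min\Big(1,\frac T{\sigma^2r}\Big)^a .
\]

\begin{lemma}\label{lem:contract}
With $\beta$ and $T'$ as in Lemma~\ref{lem:block} for a stretch of length $n$, we have for all $r\ge1$ and $T\in[2,\infty]$
\begin{equation}\label{eqn:contract}
\sum_{n=1}^r\bbE[\beta\,h_r(T')]\le C\sigma^{-2d}h_r(T).
\end{equation}
\end{lemma}
\begin{proof}
Since $m-1$ is binomial with parameters $n-1$ and $1/2$, we have $\bbE[m^{-p}]\le C_pn^{-p}$ for $p>0$. With $t=T/\sigma^2$, it follows that
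\begin{equation}\label{eqn:beta}
\bbE[\beta]\le C(\sigma^2n)^{-d}\min(1,t/n).
\end{equation}
For $d\ge2$ this is summable, which proves~\eqref{eqn:contract}.

Let $d=1$. Given $m$, the variable $s$ is a simple random walk after $m$ steps, so it vanishes with probability at most $m^{-1/2}$. We claim that
\begin{equation}\label{eqn:dioph}
\bbE\big[|\sin(s\phi)|^{-2a}\,\mathbf 1_{s\neq0}\,\big|\,m\big]\le C .
\end{equation}
By A2, the integers $l$ with $|\sin(l\phi)|<\delta$, which include $0$, are more than $\ell=(\kappa/2\delta)^{1/b}$ apart. For each positive such $l$ with the parity of $m$, the interval $(l-\ell,l]$ contains at least $\ell/2$ possible values of $s$. Each of them is at least as likely as $l$, and these intervals are disjoint. The same holds for negative $l$. So the event $\{s\ne0,\ |\sin(s\phi)|<\delta\}$ has conditional probability at most $2/\ell=C\delta^{1/b}$. This proves~\eqref{eqn:dioph}, because $2a<1/b$.

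Now use $T'\le T+2\sigma^2n$ when $s=0$, and $T'\le4\sigma^2n/\sin^2(s\phi)$ otherwise. We obtain
\[
\bbE[r\,h_r(T')\,|\,m]\le m^{-1/2}\min(1,t/r)^a+C(n/r)^a .
\]
The left side of~\eqref{eqn:contract} is therefore at most
\[
\frac C{\sigma^2r}\sum_{n=1}^r\Big[n^{-3/2}\min(1,t/r)^a+n^{-1}\min(1,t/n)(n/r)^a\Big].
\]
Because $0<a<1$, splitting the second sum at $n=t$ bounds it by $C\min(1,t/r)^a$. The first sum obeys the same bound.
\end{proof}

\begin{lemma}\label{lem:renewal}
For all sufficiently large $\sigma$, all unit vectors $\psi$ and all $T$-localized $Y$,
\begin{equation}\label{eqn:R}
|R_r(Y)|\le C\sigma^{-2d}h_r(T)\,y_{r-1},\qquad r\ge1 .
\end{equation}
In particular,
\begin{equation}\label{eqn:y}
y_k\le\big(1+C(\sigma^2k)^{-d}\big)y_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=\lceil r/2\rceil$. Expand $\cT^{\ell-1}$ using~\eqref{eqn:T}, according to the first factor $\cS\cD\cS$ that acts. Since $\cS$ commutes with $\cT$ and $\omega\circ\cS=\omega$, this gives
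\[
R_r(Y)=\omega\big(\cT^{r-\ell}\cP^{\ell-1}\cD Y\big)+\sum_{n=1}^{\ell-1}R_{r-n}\big(\cS\cP^{n-1}\cD Y\big).
\]
By~\eqref{eqn:positive}, \eqref{eqn:stretch}, Lemma~\ref{lem:block} and~\eqref{eqn:beta}, the first term has modulus at most $C_1\sigma^{-2d}h_r(T)y_{r-1}$, for some constant $C_1$.

We prove~\eqref{eqn:R} with the constant $2C_1$ by induction on $r$, simultaneously for all $T$ and $Y$. For $r=1$ the sum is empty. For $n<\ell$ we have $r-n>r/2$, and so $h_{r-n}\le2^{d+1}h_r$. By~\eqref{eqn:stretch}, Lemma~\ref{lem:block} and the induction hypothesis, the sum has modulus at most
\[
2^{d+1}C_1\sigma^{-2d}y_{r-1}\sum_{n<\ell}\bbE[\beta\,h_r(T')].
\]
By Lemma~\ref{lem:contract} this is at most $C_1\sigma^{-2d}h_r(T)y_{r-1}$, once $\sigma$ exceeds a constant that depends only on $d$ and $\phi$. This closes the induction. Equation~\eqref{eqn:y} follows from~\eqref{eqn:incr} with $T=\infty$.
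\end{proof}

To pass from second moments to determinants, define
\[
\delta_k=\Pi(W_k-\bbI)\Pi,\qquad
\eta_k(\Pi)=\max\{y_k(\psi)-1:\ \Pi\psi=\psi,\ \|\psi\|=1\}.
\]
By equivalence of norms, there is an absolute constant $C_0\ge1$ such that the maximum of any non-negative quartic polynomial on the unit sphere of $\bbC^2$ is at most $C_0$ times its spherical mean. Applying this to $\iprod{\psi|\delta_k|\psi}^2$ gives
\begin{equation}\label{eqn:delta}
\bbE\|\delta_k\|^2\le C_0\eta_k(\Pi).
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose A2 holds and $\sigma$ is sufficiently large. Then $f_k(\Pi)\ge c\,k^{-C/\sigma^2}$ for all $\Pi$ and all $k\ge1$.
\end{lemma}
\begin{proof}
Let $g_k=\sqrt{\det(\Pi W_k\Pi)}\,\mathbf 1_{\|\delta_k\|\le1/2}$, so that $g_k\le3/2$. We have
\[
g_k\ge1+\tfrac12\Tr\delta_k-6\|\delta_k\|^2 .
\]
For $\|\delta_k\|\le1/2$ this follows from the identity in~\eqref{eqn:amgm}, and otherwise the right side is negative. Hence $\bbE g_k\ge1-6C_0\eta_k(\Pi)$.

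By~\eqref{eqn:y}, $y_{3k}-y_k\le\epsilon y_k$ with $\epsilon=C\sigma^{-2}$. For $\psi$ in the range of $\Pi$, consider the random non-negative quartic polynomial
\[
p(\psi)=\bbE\big[(\|K_{3k}\psi\|^2-\|K_k\psi\|^2)^2\,\big|\,\cF_k\big].
\]
For a unit vector $\psi$, its expectation is $y_{3k}-y_k\le\epsilon(1+\eta_k(\Pi))$. If $\|\delta_k\|\le1/2$, every unit vector in the range of $\Pi_k$ has the form $K_k\psi$ with $\|\psi\|^2\le2$. On this event $\eta_{2k}(\Pi_k)$ is therefore at most four times the maximum of $p$ on the unit sphere. Consequently
\[
\bbE[g_k\,\eta_{2k}(\Pi_k)]\le6C_0\epsilon\,(1+\eta_k(\Pi)).
\]

Set $u_k(\Pi)=\max(0,1-12C_0\eta_k(\Pi))$. If $u_k(\Pi)>0$, then $6C_0\eta_k(\Pi)<1/2$, and
\[
\bbE[g_k\,u_{2k}(\Pi_k)]\ge1-6C_0\eta_k(\Pi)-144C_0^2\epsilon\ge(1-288C_0^2\epsilon)\,u_k(\Pi),
\]
where $\sigma$ is large enough that $288C_0^2\epsilon\le1/2$. The inequality between the two ends is trivial if $u_k(\Pi)=0$.

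Apply it on consecutive time intervals of lengths $1,2,4,\dots,2^{l-1}$, using multiplicativity of the determinant and $u_{2^l}\le1$. We obtain
\[
f_{2^l-1}(\Pi)\ge(1-288C_0^2\epsilon)^l\,u_1(\Pi).
\]
By~\eqref{eqn:y}, $u_1(\Pi)\ge1/2$ for large $\sigma$. Monotonicity of $f_k$ finishes the proof.
\end{proof}

\subsection{Proof of the Theorems}
We choose $\sigma_+$ larger than $\sigma_-$ and than the finitely many thresholds that occur above and below.

\begin{proof}[Proof of Theorem~\ref{the:main}]
For a regular state, $\bra\mu\rho\ket\mu$ decays faster than any power of $|\mu|$. So (i) follows from Lemma~\ref{lem:exp} and~\eqref{eqn:up}.

In (ii), purification of every state follows from Lemmas~\ref{lem:one} and~\ref{lem:reduce}. For large $\sigma$ the exponent in Lemma~\ref{lem:one} is at least $c/\sigma^2$, and~\eqref{eqn:up} gives the upper bound. Lemma~\ref{lem:lower} and~\eqref{eqn:down} give the lower bound.

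Let $d\ge2$. By~\eqref{eqn:y}, $\sup_ky_k(\psi)\le1+C\sigma^{-2d}$ for every unit vector $\psi$. By convexity, $\bbE(Z_k-1)^2\le C\sigma^{-2d}$ for every state and every $k$. This proves the bound in total variation.

By~\eqref{eqn:delta} and Doob's inequality, the event $\{\sup_k\|\delta_k\|\le1/2\}$ has $\bbQ$-probability at least $1/2$ for large $\sigma$, uniformly in $\Pi$. For any state supported in the range of $\Pi$, the density $Z_k$ is at least $1/2$ on $\{\max_{l\le k}\|\delta_l\|\le1/2\}$. So the event also has probability at least $1/4$ under the law generated by that state.

Start from $\Pi/2$, and apply this at time $k$ to $\Pi_k$ and $\rho_k$. On the corresponding event, $\Delta_{k+l}\ge\Delta_k/3>0$ for all $l$. Thus $\bbP_{\Pi/2}(\Delta_\infty>0\,|\,\cF_k)\ge1/4$ for all $k$, where $\Delta_\infty=\lim_k\Delta_k$. By L\'evy's zero-one law, $\Delta_\infty>0$ almost surely under $\bbP_{\Pi/2}$. The same holds under $\bbP_\psi\le2\bbP_{\Pi/2}$ for any unit vector $\psi$ in the range of $\Pi$.

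Let $\psi,\psi'$ be non-collinear unit vectors, and let $\Pi$ project onto their span. The sine of the angle between $K_k\psi$ and $K_k\psi'$ equals
\[
\sqrt{1-|\iprod{\psi|\psi'}|^2}\;\frac{\sqrt{\det(\Pi W_k\Pi)}}{\|K_k\psi\|\,\|K_k\psi'\|}
\ge\tfrac12\Delta_k\sqrt{1-|\iprod{\psi|\psi'}|^2}.
\]
This proves the statement about the filter.

Finally, let $\rho=\sum_lp_l\ket{\psi_l}\bra{\psi_l}$ be the spectral decomposition of a mixed state, with all $p_l>0$. Then $\bbP_\rho=\sum_lp_l\bbP_{\psi_l}$. Fix $l$, choose $l'\ne l$, and let $\Delta_k$ be associated with the span of $\psi_l$ and $\psi_{l'}$. By~\eqref{eqn:down},
\[
1-\Tr\rho_k^2\ge\tfrac12p_lp_{l'}\Delta_k^2\Big(\frac{\|K_k\psi_l\|^2}{\Tr(\rho W_k)}\Big)^2 .
\]
Under $\bbP_{\psi_l}$, the ratio $\Tr(\rho W_k)/\|K_k\psi_l\|^2$ is a non-negative martingale, so it is almost surely bounded. The right side therefore stays bounded away from zero.
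\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:leak}]
Let $X=\ket\nu\bra\nu\otimes\ket\nu\bra\nu$ and $Y_l=\cG^{2l+1}X$. Then $\cM X=\frac32X$ and $\cS Y_l=Y_l$. Since $q_X(x)\le C_\nu e^{-|x|^2/2}$, the operator $C_\nu^{-1}Y_l$ is $T_l$-localized, with $T_l=2+(2l+1)\sigma^2$. Also, $X$ is at most a constant $C_\nu$ times the thermal state $\cN_I(\ket0\bra0)$. So~\eqref{eqn:toeplitz} gives $\|Y_l\|\le C_\nu\sigma^{-2d}$.

For a unit vector $\psi$, expand $\cT^{k-1}$ according to the first factor other than $\frac12\cG^2$ that acts:
\[
\bbE|\bra\nu K_k\ket\psi|^4=\tfrac32\,\omega(\cT^{k-1}Y_0)
=\tfrac32\Big[2^{1-k}\omega(Y_{k-1})+2\sum_{l=0}^{k-2}2^{-l}R_{k-1-l}(Y_l)\Big].
\]
We have $h_r(T_l)\le(2l+3)^ar^{-d-a}$. By~\eqref{eqn:y}, $y_r\le Cr^{a/2}$ for large $\sigma$. Summing over $k$ and using~\eqref{eqn:R}, we get
\[
\sum_{k\ge1}\bbE|\bra\nu K_k\ket\psi|^4\le C_\nu\sigma^{-2d},
\]
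uniformly in $\psi$. By convexity, every state $\rho$ then satisfies
\[
\bbE_\rho\Big[\sum_{k\ge1}Z_kF_k^2\Big]=\sum_{k\ge1}\bbE\big[(Z_kF_k)^2\big]\le C_\nu\sigma^{-2d}.
\]
Doob's inequality for $1/Z_k$ gives $\bbP_\rho(\inf_kZ_k<t)\le t$. Hence $\sum_kF_k^2<\infty$ almost surely, and
\[
\bbP_\rho\Big(\sup_{k\ge1}F_k\ge\epsilon\Big)\le t+\frac{C_\nu}{t\epsilon^2\sigma^{2d}} .
\]
Take $t=1/(\epsilon\sigma^d)$. Weak convergence to zero follows because all diagonal entries of the states $\rho_k$ tend to zero.
\end{proof}

\begin{remark}
Purification gives convergence of the filter in the usual sense. Suppose the filter starts from a state $\rho'$ that purifies, and that $\rho\le M\rho'$ for some $M<\infty$. Then $\bbP_\rho\le M\bbP_{\rho'}$ and $\rho_k\le M(Z_k'/Z_k)\rho_k'$. The martingale $Z_k'/Z_k$ is almost surely bounded under $\bbP_\rho$. So both states concentrate on the top eigenvector of $\rho_k'$, and $\rho_k-\rho_k'\to0$ almost surely in trace norm.
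\end{remark}

\begin{remark}
Switching controllers excite the system until the fidelity with the target exceeds a threshold $\epsilon$, and then apply a local feedback~\cite{MvH}. Suppose the excitation is by the random inputs of this paper, and that $F_0<\epsilon$. Under the hypotheses of Theorem~\ref{the:leak}, with probability at least $1-C_\nu/(\epsilon\sigma^d)$ the local feedback is never switched on and the state escapes to infinity. This is a rigorous instance of the leakage seen in~\cite{SMR2}, although the controller simulated there uses a constant pulse and is not covered by the theorem.

For one mode, the averaged dynamics gives no warning of this escape. The Plancherel formula yields $\sigma^2k\,\bbE_\rho[F_k]\to1$, so that $\sum_k\bbE_\rho[F_k]=\infty$, as for a recurrent planar walk.
\end{remark}

\section{Conclusion}
For the ideal photon box with Gaussian pulses and random Ramsey phases, the full Fock space supports three behaviors of the quantum filter. For regular initial states, weak pulses give exponential purification. Strong pulses give algebraic purification for one mode with a Diophantine phase shift, and no purification for two or more modes. A finite-dimensional truncation gives the same qualitative answer for every pulse strength and so cannot detect this transition.

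We have not shown that a single critical value of $\sigma$ separates the regimes. For one mode without A2, in particular for rational $\phi/\pi$, we have proved purification with a power-law upper bound, but have not determined the true rate under strong pulses. Fixed Ramsey phases, imperfect detection and photon loss are also not treated.

\end{document}
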